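# SHARP MARGIN RATIOS OF ONE-VS-THE-REST LOSS FOR COMPLEMENTARY LABEL LEARNING WITH LABEL SHARING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In complementary label learning (CLL), each training instance comes with a class that is wrong for it. The complementary one-vs-the-rest loss (COVR) is known to produce asymptotically twice the complementary logit margin of the negative learning loss (SCL_NL). However, this result concerns one instance whose logits move freely from zero, so it leaves out the sharing of labels between instances. We determine what becomes of the factor 2 when any number of instances interact through a positive definite kernel, with arbitrary complementary labels and initializations. The margin ratio converges at every instance, and we find its exact infimum and supremum in terms of the number of classes $K$ and a *sharing strength* $\lambda$. For $\lambda\le0.7$, the ratio is exactly 2 at every instance, whatever $K$ is. For every $K\ge3$, this can fail once $\lambda>\sqrt3-1\approx0.732$. At $\lambda=1$, the sharp bounds are $2/(H_{\lfloor (K-1)/2\rfloor}+H_{\lceil (K-1)/2\rceil})$ and $2$, where $H_r$ is the $r$-th harmonic number. For $\lambda>1$ and $K\ge3$, the ratio can be arbitrarily small or arbitrarily large. All bounds remain sharp under zero initialization.

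## 1 INTRODUCTION

Ruling out one class for an instance is often easier than naming the correct one. Complementary label learning (CLL) trains a classifier from such annotations (Ishida et al., 2017). One complementary label leaves $K-1$ candidates, so a model has to combine the labels of related instances. Lin et al. (2023) studied this effect under the name of implicit sharing.

For instance-dependent complementary labels, Anonymous (n.d.) proposed a logistic complementary one-vs-the-rest loss (COVR) and compared it with the negative learning loss SCL_NL (Chou et al., 2020). Their Theorem 2 states that, under gradient flow, the ratio of the two complementary logit margins tends to 2. It is proved by solving both flows in closed form for a single logit vector started at zero.

Nevertheless, a single instance has no neighbor with which to share a label. With several instances, the logits of each are also moved by the labels of the others. Moreover, SCL_NL is not convex, and the class that it promotes depends on the whole trajectory. We therefore ask:

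*Which values can the limiting margin ratio take at an individual instance when complementary labels are shared?*

We answer this question with sharp bounds for kernel models. Our contributions lie at three levels:

- **Problem setting level:** We allow arbitrary finite datasets, labels and initializations, and measure sharing by one number $\lambda$ computed from the kernel. The earlier setting has $n=1$ and $\lambda=0$.
- **Guarantee level:** We prove that the factor 2 is exact at every instance for $\lambda\le0.7$, and we give explicit two-sided bounds for all $\lambda\le1$.
- **Optimality level:** We construct datasets showing that these bounds are best possible for every $K$ and $\lambda$, and that no bounds exist for $\lambda>1$ and $K\ge3$.

## 2 RELATED WORK

**Margins of one-vs-the-rest losses** Kanai et al. (2023) proved a factor of 2 between the one-vs-the-rest loss and cross-entropy for one free logit vector. Anonymous (n.d.) carried their method over to CLL, and theirs is the closest result to ours. Zombori et al. (2023) showed that the partial-label likelihood, which includes SCL_NL, has winner-take-all dynamics on a single sample.

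**Implicit bias of gradient methods** Logistic regression on separable data follows the maximum-margin direction (Soudry et al., 2018). Convergence to Karush–Kuhn–Tucker (KKT) directions is known for homogeneous and near-homogeneous networks (Lyu & Li, 2020; Ji & Telgarsky, 2020; Cai et al., 2025), and Do et al. (2026) proved directional convergence for all definable $C^1$ potentials. Our Lemmas 1 and 2 are preparatory results of this kind, and their proof adapts the argument of Lyu & Li (2020). KKT conditions fix the margins of support vectors. The new difficulty is to bound all the other margins, at every KKT point of a non-convex problem, and to show that training reaches the extreme cases.

**Support vector proliferation and cup games** Hsu et al. (2021) characterized, through leave-one-out predictions, when every instance is a support vector of a binary support vector machine. Wang et al. (2021) treated convex multiclass machines. Our condition $\lambda\le1$ is the non-strict criterion of Hsu et al., imposed on all labelings. We also borrow an idea from cup games, where comparing the mean of the $r$ fullest cups with that of the $r+1$ fullest gives harmonic bounds (Dietz & Sleator, 1987; Bender et al., 2019).

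## 3 PRELIMINARIES

Let $\{(x_i,\bar y_i)\}_{i=1}^n$ be a complementary dataset with $\bar y_i\in[K]=\{1,\dots,K\}$ and $K\ge2$. The labels may depend on the instances in any way. For a logit vector $g\in\mathbb R^K$ and a complementary label $c$, the two losses are

$$\bar\ell_{\rm COVR}(c,g)=\log(1+e^{g_c})+\frac1{K-1}\sum_{j\ne c}\log(1+e^{-g_j}),\qquad \bar\ell_{\rm SCL\_NL}(c,g)=-\log\Big(1-\frac{e^{g_c}}{\sum_je^{g_j}}\Big).$$

The complementary logit margin is

$$m_c(g)=\max_{j\ne c}g_j-g_c,$$

and the complementary logit margin loss (CLML) is $\bar\ell_{\rm LM}(g)=-m_c(g)$.

We write $e_j$ for a coordinate vector, $\mathbf 1_R$ for the indicator vector of $R\subseteq[K]$, and $\mathbf 1=\mathbf 1_{[K]}$. The harmonic numbers are $H_r=\sum_{k=1}^r1/k$, with $H_0=0$. The matrix $Z\in\mathbb R^{n\times K}$ has $z_{ij}=-1$ if $j=\bar y_i$ and $z_{ij}=1$ otherwise. The COVR weights are $\omega_{ij}=1$ if $j=\bar y_i$ and $\omega_{ij}=1/(K-1)$ otherwise.

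## 4 COMPLEMENTARY LABEL LEARNING WITH LABEL SHARING

### 4.1 TRAINING DYNAMICS

Let $G\in\mathbb R^{n\times K}$ have the logit vectors $g_1,\dots,g_n$ as its rows. For either loss, put $L(G)=\sum_i\bar\ell(\bar y_i,g_i)$.

**Assumption 1.** *For a symmetric positive definite matrix $\Theta\in\mathbb R^{n\times n}$, the logits obey*

$$\frac{dG}{dt}=-\Theta\,\nabla L(G).\tag{1}$$

*The initial value is arbitrary and may differ between the two losses.*

Eq. (1) is exact for gradient flow on a linear or kernel model with Gram matrix $\Theta$. This includes a linearized network, where $\Theta$ is the tangent kernel (Jacot et al., 2018). The setting of Anonymous (n.d.) is $n=1$, $\Theta=1$, $G(0)=0$.

### 4.2 SHARING STRENGTH

**Definition 1 (Sharing strength).** *Let $A=\Theta^{-1}$, and set $P_{il}=-A_{il}/A_{ii}$ for $l\ne i$ and $P_{ii}=0$. The sharing strength is*

$$\lambda(\Theta)=\max_i\sum_l|P_{il}|.$$

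*The kernel is attractive if all $P_{il}\ge0$.*

With this notation, Eq. (1) reads

$$\dot g_i=\sum_lP_{il}\,\dot g_l-A_{ii}^{-1}\nabla\bar\ell(\bar y_i,g_i).$$

Thus instance $i$ copies the motion of instance $l$ with weight $P_{il}$.

**Remark 1.** For any weighted graph with degrees $d_i$ and Laplacian $\mathcal L$, the kernel $(\kappa I+\mathcal L)^{-1}$ with $\kappa>0$ (Smola & Kondor, 2003) is attractive and has $\lambda(\Theta)=\max_id_i/(\kappa+d_i)<1$. For nearly orthogonal features, write $\Theta=I+S$ and suppose that the absolute row sums of $S$ are at most $\delta<1$. Then $A=I-AS$ gives $\lambda(\Theta)\le\delta/(1-\delta)$.

## 5 THEORETICAL ANALYSIS

### 5.1 LIMITING LOGITS

We begin with one lemma for each loss. All proofs are in Appendix B.

**Lemma 1.** *Under Assumption 1 with COVR, $G(t)/\log t$ converges to the unique solution $U$ of*

$$z_{ij}u_{ij}=\max\{1,\ z_{ij}(PU)_{ij}\}\quad\text{for all }i,j.\tag{2}$$

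*We have $U=Z$ for every labeling if and only if $\lambda(\Theta)\le1$.*

**Lemma 2.** *Under Assumption 1 with SCL_NL, $G(t)/\log t$ converges to a matrix $U$ whose rows satisfy*

$$u_i=v_i+a_i(\beta_i-e_{\bar y_i}),\qquad v_i=\sum_lP_{il}u_l.\tag{3}$$

*Here $a_i\ge0$ and $\beta_i$ is a probability vector on $[K]\setminus\{\bar y_i\}$. Moreover, $m_{\bar y_i}(u_i)\ge1$, with equality if $a_i>0$.*

### 5.2 THE RATIO OF COMPLEMENTARY LOGIT MARGINS

Fix $0\le\lambda\le1$. For attractive kernels, the relevant constant is

$$\Gamma_K^+(\lambda)=\max\{1,\gamma_1(\lambda),\dots,\gamma_{K-1}(\lambda)\},\qquad \gamma_k(\lambda)=\lambda^k+\sum_{r=2}^k\frac{\lambda^{r-1}}r.$$

For general kernels, it comes from a finite recursion. On arrays $X=(X_{r,s})$ indexed by $r,s\ge1$ with $r+s\le K$, define

$$(\mathcal SX)_{r,s}=\max_{(p,q)\in\{(r,s),(s,r)\}}\max\Big\{J_{p,q},\ \frac1q+\Big(1-\frac1q\Big)J_{p,q-1}\Big\},\qquad J_{p,q}=\frac1{p+1}+\lambda X_{p+1,q}.\tag{4}$$

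The first entry of the inner maximum is omitted when $p+q=K$, and the second equals 1 when $q=1$. The map $\mathcal S$ has a unique fixed point $D$ (Appendix B.3), and we set

$$\Gamma_K(\lambda)=\max\{1,\lambda D_{1,1}\}.$$

**Theorem 1.** *Under Assumption 1, the limit*

$$\rho_i=\lim_{t\to\infty}\frac{\bar\ell_{\rm LM}(g_i^{\rm COVR}(t))}{\bar\ell_{\rm LM}(g_i^{\rm SCL\_NL}(t))}$$

*exists in $(0,\infty)$ for every instance $i$. Let $\mathcal R_K(\lambda)$ be the set of its values over all $n$, kernels with $\lambda(\Theta)\le\lambda$, labelings, initializations and instances. Define $\mathcal R_K^+(\lambda)$ in the same way for attractive kernels.*

*(a) If $0\le\lambda\le1$, both sets have maximum 2, and*

$$\inf\mathcal R_K(\lambda)=\frac2{\Gamma_K(\lambda)},\qquad\inf\mathcal R_K^+(\lambda)=\frac2{\Gamma_K^+(\lambda)}.$$

*(b) If $\lambda>1$ and $K\ge3$, then $\inf\mathcal R_K(\lambda)=0$ and $\sup\mathcal R_K(\lambda)=\infty$. For $K=2$, the ratio is always 2.*

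*Both parts remain true if the two flows are required to start at zero.*

The next theorem evaluates the constants in the main cases.

**Theorem 2.** *(a) For every $K$, we have $\Gamma_K(\lambda)=1$ when $\lambda\le0.7$. For every $K\ge3$, we have $\Gamma_K(\lambda)>1$ when $\lambda>\sqrt3-1$.*

*(b) At $\lambda=1$,*

$$\Gamma_K(1)=H_{\lfloor(K-1)/2\rfloor}+H_{\lceil(K-1)/2\rceil},\qquad\Gamma_K^+(1)=H_{K-1}.$$

*(c) For $K\ge3$, we have $\Gamma_K^+(\lambda)=1$ if and only if $\gamma_{\min\{K-1,4\}}(\lambda)\le1$. In particular, for all $K\ge5$ the threshold is the root $\lambda\approx0.755$ of $\lambda^4+\lambda^3/4+\lambda^2/3+\lambda/2=1$.*

Hence the factor 2 tolerates an amount of sharing that does not shrink with the number of instances or classes. Appendix C extends the convergence and the bounds to gradient descent and to converging time-dependent kernels.

### 5.3 HOW COVR SHARES COMPLEMENTARY LABELS

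For COVR we can also identify the constant term. This is a case of the residual analysis of Soudry et al. (2018), and we include a direct proof.

**Proposition 1.** *Suppose $\lambda(\Theta)<1$, and let $\alpha_{ij}=z_{ij}(AZ)_{ij}$, which is positive. Under Assumption 1 with COVR,*

$$g_{ij}(t)=z_{ij}\log\frac{\omega_{ij}t}{\alpha_{ij}}+o(1),\qquad\bar\ell_{\rm LM}(g_i(t))=-\log\frac{t^2}{(K-1)\,\alpha_{i\bar y_i}\min_{j\ne\bar y_i}\alpha_{ij}}+o(1).$$

For $j\ne\bar y_i$, we have $\alpha_{ij}/A_{ii}=1-\sum_lP_{il}+2\sum_{l:\bar y_l=j}P_{il}$. So COVR eventually predicts at $x_i$ a non-complementary class that has the least total weight among the complementary labels of its neighbors. This makes the sharing hypothesis of Lin et al. (2023) exact in the present model.

## 6 EXAMPLES

**Where the harmonic number comes from** Consider an idealized chain in which each instance copies its predecessor with weight 1 and has no effect on it. Give the instances the complementary labels $1,2,\dots,K-1,1$, and measure the SCL_NL logits in units of $\log t$.

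The first instance places classes $2,\dots,K$ one unit above class 1. The second separates class 2 from this leading group, which raises the rest of the group by $1/(K-1)$. The next instances raise the remaining leaders by $1/(K-2),\dots,1/2$. The last instance therefore inherits the margin $H_{K-1}$, while its COVR margin is 2. Appendix B.4 turns such chains into actual positive definite kernels.

**When the comparison reverses** Table 1 evaluates Theorem 2(b). On attractive kernels with $\lambda(\Theta)\le1$, COVR has the larger limiting margin at every instance of every dataset if and only if $K\le4$.

Table 1: Infimum of $\rho_i$ over kernels with $\lambda(\Theta)\le1$. The maximum is always 2.

| $K$ | 2 | 3 | 4 | 5 | 10 | 100 |
|---|---|---|---|---|---|---|
| Attractive kernels | 2 | 1.333 | 1.091 | 0.960 | 0.707 | 0.386 |
| All kernels | 2 | 1 | 0.800 | 0.667 | 0.458 | 0.223 |

## 7 CONCLUSION

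We extended the margin comparison of COVR and SCL_NL from one free logit vector to interacting instances, and found the sharp bounds on the ratio for every sharing strength and every number of classes. The factor 2 is exact under moderate sharing. At $\lambda=1$ it can fall to order $1/\log K$, and beyond that point no bound holds for $K\ge3$.

Three limitations remain. First, the results are asymptotic and concern training instances. Second, nonlinear networks are covered only when their normalized tangent kernels converge. Third, the extremal datasets are highly symmetric and show the extreme ratio at a small fraction of their instances, so typical data may behave more mildly.

## REFERENCES

Anonymous. Rethinking one-vs-the-rest loss for instance-dependent complementary label learning. Manuscript under double-blind review, n.d.

Michael A. Bender, Martín Farach-Colton, and William Kuszmaul. Achieving optimal backlog in multi-processor cup games. ACM Symposium on Theory of Computing, 2019.

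Yuhang Cai, Kangjie Zhou, Jingfeng Wu, Song Mei, Michael Lindsey, and Peter L. Bartlett. Implicit bias of gradient descent for non-homogeneous deep networks. International Conference on Machine Learning, 2025.

Yu-Ting Chou, Gang Niu, Hsuan-Tien Lin, and Masashi Sugiyama. Unbiased risk estimators can mislead: A case study of learning with complementary labels. International Conference on Machine Learning, 2020.

Paul Dietz and Daniel Sleator. Two algorithms for maintaining order in a list. ACM Symposium on Theory of Computing, 1987.

Thang Do, Arnulf Jentzen, and Benno Kuckuck. On the gradient conjecture at infinity: Finite spherical length for gradient trajectories of definable potentials. arXiv:2610.29211, 2026.

Daniel Hsu, Vidya Muthukumar, and Ji Xu. On the proliferation of support vectors in high dimensions. International Conference on Artificial Intelligence and Statistics, 2021.

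Takashi Ishida, Gang Niu, Weihua Hu, and Masashi Sugiyama. Learning from complementary labels. Advances in Neural Information Processing Systems, 2017.

Arthur Jacot, Franck Gabriel, and Clément Hongler. Neural tangent kernel: Convergence and generalization in neural networks. Advances in Neural Information Processing Systems, 2018.

Ziwei Ji and Matus Telgarsky. Directional convergence and alignment in deep learning. Advances in Neural Information Processing Systems, 2020.

Sekitoshi Kanai, Shin'ya Yamaguchi, Masanori Yamada, Hiroshi Takahashi, Kentaro Ohno, and Yasutoshi Ida. One-vs-the-rest loss to focus on important samples in adversarial training. International Conference on Machine Learning, 2023.

Wei-I Lin, Gang Niu, Hsuan-Tien Lin, and Masashi Sugiyama. Enhancing label sharing efficiency in complementary-label learning with label augmentation. arXiv:2305.08344, 2023.

Kaifeng Lyu and Jian Li. Gradient descent maximizes the margin of homogeneous neural networks. International Conference on Learning Representations, 2020.

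Alexander J. Smola and Risi Kondor. Kernels and regularization on graphs. Conference on Learning Theory, 2003.

Daniel Soudry, Elad Hoffer, Mor Shpigel Nacson, Suriya Gunasekar, and Nathan Srebro. The implicit bias of gradient descent on separable data. Journal of Machine Learning Research, 19, 2018.

Ke Wang, Vidya Muthukumar, and Christos Thrampoulidis. Benign overfitting in multiclass classification: All roads lead to interpolation. Advances in Neural Information Processing Systems, 2021.

Zsolt Zombori, Agapi Rissaki, Kristóf Szabó, Wolfgang Gatterbauer, and Michael Benedikt. Towards unbiased exploration in partial label learning. arXiv:2307.00465, 2023.

## APPENDIX

Appendix A writes both losses in a common form. Appendix B proves convergence (B.1–B.2), bounds the margins (B.3), constructs the extremal datasets (B.4–B.5), and proves the remaining statements (B.6–B.7). Appendix C treats other training dynamics.

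## A THE COMPLEMENTARY LOSS FUNCTIONS IN A COMMON FORM

Let $E_{ij}$ denote the matrix units of $\mathbb R^{n\times K}$. We use the Frobenius inner product, and put $\langle X,Y\rangle_A=\langle X,AY\rangle$. Both objectives can be written as

$$L=\sum_a\omega_a\ell_a,\qquad\ell_a=\log(1+e^{-h_a}),\qquad h_a=\log\sum_{\phi\in\Phi_a}e^{\langle\phi,G\rangle}.$$

For COVR, $a=(i,j)$, $\omega_a=\omega_{ij}$ and $\Phi_a=\{z_{ij}E_{ij}\}$. For SCL_NL, $a=i$, $\omega_a=1$ and $\Phi_a=\{E_{ij}-E_{i\bar y_i}:j\ne\bar y_i\}$. The negative gradient is

$$F=-\nabla L=\sum_a\omega_a(1-e^{-\ell_a})\sum_{\phi\in\Phi_a}\beta_\phi\,\phi,\qquad\beta_\phi=e^{\langle\phi,G\rangle-h_a}.\tag{5}$$

In both cases the family of all $\phi$ is linearly independent, so

$$\|F\|\asymp\min\{L,1\}.\tag{6}$$

Here $\asymp$ means equality up to positive constant factors.

Put $m_a(U)=\max_{\phi\in\Phi_a}\langle\phi,U\rangle$. We call $U$ a *KKT point* if:

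1. $m_a(U)\ge1$ for all $a$;
2. $AU=\sum_\phi\alpha_\phi\phi$ with all $\alpha_\phi\ge0$;
3. $\langle\phi,U\rangle=m_a(U)=1$ whenever $\phi\in\Phi_a$ and $\alpha_\phi>0$.

There are finitely many KKT points. Indeed, on its support, $\alpha$ solves the nonsingular Gram system $\sum_\phi\alpha_\phi\langle\phi',\Theta\phi\rangle=1$, so the support determines $U$.

## B PROOFS

### B.1 A CONVERGENCE LEMMA

**Lemma 3.** *Let $G(t)$ be locally Lipschitz, with $L\to0$ and $\dot G=\Theta F+o(L)$ almost everywhere as $t\to\infty$. Then $L\asymp1/t$, and $G(t)/\log t$ converges to a KKT point.*

*Proof.* By Eq. (6), $-\dot L=(1+o(1))\langle F,\Theta F\rangle\asymp L^2$. Hence $L\asymp1/t$ and $G=O(\log t)$. The variable $s=\log(1/L)=\log t+O(1)$ is eventually strictly increasing. Put

$$\sigma=\log s,\qquad U=\frac Gs,\qquad W=\frac{L\,\Theta F}{\langle F,\Theta F\rangle}.$$

Both $U$ and $W$ are bounded. Since $dG/ds=W+o(1)$, we get $dU/d\sigma=W-U+o(1)$.

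The difference $h_a-\sum_{\phi\in\Phi_a}\beta_\phi\langle\phi,G\rangle$ is the entropy of $(\beta_\phi)$, so it is bounded. Also $h_a=\log(1/\ell_a)+O(1)$, because $\ell_a\to0$. Eq. (5) now gives

$$\langle G,F\rangle=\sum_a\omega_a\ell_a\log(1/\ell_a)+O(L)=Ls+O(L),$$

where the last step uses that $(\ell_a/L)\log(L/\ell_a)$ is bounded. Therefore $\langle U,W\rangle_A=\|W\|_A^2+o(1)$, and

$$\frac d{d\sigma}\|U\|_A^2=-2\|W-U\|_A^2+o(1).\tag{7}$$

*Claim: if $U\to U^*$ and $W-U\to0$ along a sequence of times tending to infinity, then $U^*$ is a KKT point.*

Since $\ell_a=O(L)$, we have $m_a(U^*)\ge1$. By Eq. (5), $AW=\sum\alpha_\phi\phi$ with $\alpha_\phi\asymp\beta_\phi\ell_a/L$. These coefficients converge by linear independence. If one has a positive limit, then both $\ell_a/L$ and $\beta_\phi$ stay away from zero. Hence $h_a=s+O(1)$ and $\langle\phi,G\rangle=s+O(1)$, so $\langle\phi,U^*\rangle=m_a(U^*)=1$. This proves the claim.

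Suppose that $\|U\|_A^2$ does not converge. Strictly between its lower and upper limits, choose a nondegenerate closed interval containing the squared norm of no KKT point. By the claim and compactness, $\|W-U\|_A$ is bounded away from zero at all late times when $\|U\|_A^2$ lies in this interval. Eq. (7) then forbids late upward crossings of the interval, a contradiction.

So $\|U\|_A^2$ converges, and Eq. (7) yields $\int_\sigma^{\sigma+1}\|W-U\|_A^2\to0$. On $[\sigma,\sigma+1]$, the matrix $U$ thus moves by $o(1)$, and $W-U$ is $o(1)$ at some point. By the claim, every limit point of $U$ is a KKT point. The set of limit points is connected and finite, so it is a single point. □

### B.2 PROOFS OF LEMMA 1 AND LEMMA 2

*Proof.* The field $F$ is smooth and bounded, so Eq. (1) has a unique global solution. By Eq. (6), $-\dot L\asymp\min\{L,1\}^2$. Thus $L\to0$ and Lemma 3 applies. Note that row $i$ of $AU$ is $A_{ii}(u_i-\sum_lP_{il}u_l)$.

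For SCL_NL, the KKT conditions give Lemma 2 directly.

For COVR, they are equivalent to Eq. (2). They are also the optimality conditions for minimizing the strictly convex function $\frac12\|U\|_A^2$ subject to $z_{ij}u_{ij}\ge1$, so the solution is unique. If $\lambda(\Theta)\le1$, then $|(PZ)_{ij}|\le1$ and $Z$ solves Eq. (2). If $\sum_l|P_{il}|>1$ for some $i$, choose labels in $\{1,2\}$ with $z_{i1}=1$ and $P_{il}z_{l1}=|P_{il}|$ for all $l$. Then $Z$ violates Eq. (2) at $(i,1)$. □

### B.3 UPPER BOUND ON THE MARGINS OF SCL_NL

Fix $\lambda\le1$. The map $\mathcal S$ is monotone. In Eq. (4), the first entry depends on the level $r+s+1$ with coefficient at most 1, and is absent at level $K$. The second depends on the level $r+s$ with coefficient at most $1-1/(K-1)$. Downward induction on the level shows that $\mathcal S^{K-1}$ contracts the maximum norm by the latter factor. So $\mathcal S$ has a unique fixed point $D$, which is symmetric, and $\mathcal S^kX\to D$ for every $X$. By monotonicity,

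$$X\le\mathcal SX\ \Rightarrow\ X\le D,\qquad X\ge\mathcal SX\ \Rightarrow\ X\ge D.\tag{8}$$

For the attractive case, define $D_{K-1}^+=1$ and $D_r^+=\max\{1,\frac1{r+1}+\lambda D_{r+1}^+\}$. Unrolling this recursion gives $\Gamma_K^+(\lambda)=\max\{1,\lambda D_1^+\}$.

For disjoint nonempty $R,B\subseteq[K]$, let $\Delta_{R,B}(u)$ be the mean of $u$ on $R$ minus its mean on $B$. Let $\Delta_{r,s}(u)$ be the maximum of this quantity over $|R|=r$ and $|B|=s$. It is the mean of the $r$ largest entries minus the mean of the $s$ smallest, and is positive unless $u$ is constant. For $c\notin R\cup B$,

$$\Delta_{R,B}=\frac{\Delta_{R,\{c\}}}{|R|+1}+\Delta_{R\cup\{c\},B},\qquad\Delta_{R,B\cup\{c\}}=\frac{\Delta_{R,\{c\}}+|B|\,\Delta_{R,B}}{|B|+1}.\tag{9}$$

**Lemma 4.** *Let $\lambda(\Theta)\le\lambda\le1$, and let $U$ be as in Lemma 2. Then $\Delta_{r,s}(u_i)\le D_{r,s}$ and $m_{\bar y_i}(u_i)\le\Gamma_K(\lambda)$ for all $i$. If $\Theta$ is attractive, then $\Delta_{r,1}(u_i)\le D_r^+$ and $m_{\bar y_i}(u_i)\le\Gamma_K^+(\lambda)$.*

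*Proof.* We first record a maximum principle: every nonzero $x\in\mathbb R^n$ has an index $i$ with $|x_i|=\|x\|_\infty$ and $x_i(Ax)_i>0$.

To see this, put $\xi_i=\operatorname{sign}x_i$ where $|x_i|$ is maximal, and $\xi_i=0$ elsewhere. For small $\delta>0$, the vector $x'=x-\delta\xi$ satisfies $\xi_ix_i'=\|x'\|_\infty$ on the support of $\xi$. Since $\lambda(\Theta)\le1$, it follows that $\xi_i(Ax')_i\ge0$ for all $i$. Hence $\xi^\top Ax\ge\delta\,\xi^\top A\xi>0$, which proves the principle. If $\Theta$ is attractive and $\max_lx_l>0$, take $\xi$ to be the indicator of $\arg\max x$. The same argument gives an index with $x_i=\max_lx_l$ and $(Ax)_i>0$.

Define

$$X_{r,s}=\max_i\max\{\Delta_{r,s}(u_i),\Delta_{s,r}(u_i)\}>0.$$

Choose $R,B$ of sizes $r,s$ such that $x_l=\Delta_{R,B}(u_l)$ has $\|x\|_\infty=X_{r,s}$, and take $i$ from the maximum principle. After exchanging $(R,r)$ with $(B,s)$ if necessary, $x_i=X_{r,s}$. With $c=\bar y_i$, Eq. (3) gives

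$$0<(Ax)_i=A_{ii}\,a_i\,\Delta_{R,B}(\beta_i-e_c).$$

Now $\Delta_{T,B'}(\beta_i-e_c)\le0$ whenever $c\in T$. Therefore $a_i>0$ and $c\notin R$. Lemma 2 then gives $\Delta_{R,\{c\}}(u_i)\le1$. For every nonempty $B'$ disjoint from $R\cup\{c\}$, the first identity in Eq. (9) yields

$$\Delta_{R,B'}(u_i)\le\frac1{r+1}+\Delta_{R\cup\{c\},B'}(v_i)\le\frac1{r+1}+\lambda X_{r+1,|B'|}.\tag{10}$$

There are three cases.

- If $c\notin B$, take $B'=B$ to get $X_{r,s}\le J_{r,s}$.
- If $B=\{c\}$, then $X_{r,s}\le1$.
- If $c\in B$ and $s\ge2$, take $B'=B\setminus\{c\}$. The second identity in Eq. (9) gives $X_{r,s}\le\frac1s+(1-\frac1s)J_{r,s-1}$.

Thus $X\le\mathcal SX$, and Eq. (8) gives $X\le D$. An instance with $a_i>0$ has margin 1. An instance with $a_i=0$ has $u_i=v_i$, so its margin is at most $\lambda X_{1,1}\le\lambda D_{1,1}$.

For attractive $\Theta$, use $X_r=\max_i\Delta_{r,1}(u_i)$ and the one-sided maximum principle. No exchange of $R$ and $B$ is needed, and Eq. (10) holds for singletons $B'$ with $\lambda X_{r+1}$ as its last term. The first two cases give $X_{K-1}\le1$ and $X_r\le\max\{1,\frac1{r+1}+\lambda X_{r+1}\}$. Hence $X_r\le D_r^+$, and the margin bound follows as before. □

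### B.4 CONSTRUCTION OF DATASETS

Let $\Pi_\pi$ be the permutation matrix with $\Pi_\pi e_j=e_{\pi(j)}$. For $T\subseteq[K]$, let $Q_T$ replace the coordinates in $T$ by their mean. It is symmetric and is an average of permutation matrices.

A *cascade* is a list of nodes $i=1,\dots,I$. Node $i$ has a label $c_i$, a nonempty set $R_i\subseteq[K]\setminus\{c_i\}$ of size $r_i$, and matrices

$$M_{il}=\sum_\pi b_{il}(\pi)\Pi_\pi\qquad(l<i)$$

whose columns are constant on $R_i$. Its *cost* is $\sum_{l,\pi}|b_{il}(\pi)|$. Its *input* is $v_i=\sum_{l<i}M_{il}u_l$, where the *slopes* $u_l$ are defined recursively. Every node must be of one of two types.

- **Active:** $\arg\max v_i=R_i\cup\{c_i\}$. Then $u_i=v_i+(\mathbf 1_{R_i}-r_ie_{c_i})/(r_i+1)$, which has margin 1.
- **Passive:** $\arg\max v_i=R_i$ and $m_{c_i}(v_i)>1$. Then $u_i=v_i$.

In both cases $\arg\max u_i=R_i$. The first node is necessarily active, with $u_1=\mathbf 1/K-e_{c_1}$.

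The *COVR slopes* are $\hat u_i=C_{c_i}(\sum_{l<i}M_{il}\hat u_l)$. Here $C_c(v)_c=\min\{v_c,-1\}$, and $C_c(v)_j=\max\{v_j,1\}$ for $j\ne c$.

**Lemma 5.** *Consider a cascade whose costs are all below some $\lambda>0$. There is a sequence of datasets with positive definite kernels and $\lambda(\Theta)\le\lambda$ with the following property. For each node $i$, they contain instances with label $c_i$ at which $\lim_{t\to\infty}g(t)/\log t$, under zero initialization, tends to $u_i$ for SCL_NL and to $\hat u_i$ for COVR. The kernels are attractive if all $b_{il}(\pi)\ge0$.*

*Proof.* Replace $M_{il}$ by $M_{il}Q_{R_l}$. This changes no slope, increases no cost and preserves nonnegativity. The columns of $M_{il}^\top$ are now constant on $R_l$.

*Step 1: the kernel.* Fix rates $\eta_i>0$, to be chosen in Step 3, and then a large integer $N$. The instances are triples $(i,\pi,\nu)$, where $\pi$ is a permutation of $[K]$ and $1\le\nu\le N^{I-i}$. The instance $(i,\pi,\nu)$ has label $\pi(c_i)$. Define a symmetric matrix $A$ by

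$$A_{(i,\pi,\nu),(i,\pi,\nu)}=\frac1{\eta_i},\qquad A_{(i,\pi,\nu),(l,\pi\pi',\nu')}=-\frac{b_{il}(\pi')}{\eta_iN^{I-l}}\quad(l<i),$$

with zero entries between distinct instances of the same node.

The block between nodes $i>l$ has squared Frobenius norm $O(N^{l-i})=O(1/N)$, so $A$ is positive definite for large $N$. In a row of $P$ belonging to node $i$, the absolute entries sum to the cost of node $i$ over earlier nodes, and to $O(1/N)$ over later nodes. Hence $\Theta=A^{-1}$ has $\lambda(\Theta)\le\lambda$ for large $N$. It is attractive if all $b_{il}(\pi)\ge0$.

For either loss, $f_c(g)=-\nabla\bar\ell(c,g)$ satisfies $f_{\pi(c)}(\Pi_\pi g)=\Pi_\pi f_c(g)$. Put $\varepsilon=1/N$. Substituting $g_{(i,\pi,\nu)}=\Pi_\pi g_i$ into $A\dot G=F$ gives

$$\dot g_i=\sum_{l<i}M_{il}\dot g_l+\sum_{k>i}\frac{\eta_i}{\eta_k}\varepsilon^{k-i}M_{ki}^\top\dot g_k+\eta_if_{c_i}(g_i),\qquad g_i(0)=0.\tag{11}$$

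At $\varepsilon=0$, this linear system for the velocities is block triangular with identity diagonal blocks. It can therefore be solved for the velocities, smoothly in $\varepsilon$ near 0. By uniqueness, Eq. (11) describes the flow from zero. The conditions on the columns ensure that $g_i$ stays constant on $R_i$. We denote this common value by $g_{iR}$, and use the same notation for other vectors.

*Step 2: a stable equilibrium.* Consider SCL_NL, and abbreviate $g_{ic_i}$ to $g_{ic}$. Introduce

$$x_i=\eta_it\,e^{g_{ic}-g_{iR}},\qquad\zeta_{ij}=e^{g_{ij}-g_{iR}}\quad(j\notin R_i\cup\{c_i\}),\qquad\theta=1/t.$$

With $S_i=r_i+\sum_j\zeta_{ij}$, Eq. (5) gives

$$\eta_it\,f_{c_i}(g_i)=\frac{x_i}{S_i+\theta x_i/\eta_i}\Big(\frac{\mathbf 1_{R_i}+\sum_j\zeta_{ij}e_j}{S_i}-e_{c_i}\Big).\tag{12}$$

So $w_i=t\dot g_i$ is a smooth function of $(x,\zeta,\theta,\varepsilon)$. In the time $\tau=\log t$, we obtain the autonomous system

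$$x_i'=x_i(1+w_{ic}-w_{iR}),\qquad\zeta_{ij}'=\zeta_{ij}(w_{ij}-w_{iR}),\qquad\theta'=-\theta.\tag{13}$$

Let $\varepsilon=0$. Consider the point with $\zeta=0$ and $\theta=0$, with $x_i=r_i^2/(r_i+1)$ at active nodes, and with $x_i=0$ at passive nodes. There $w_i=u_i$ by induction on $i$, so this point is an equilibrium.

In its Jacobian, the rows of $\theta$, $\zeta_{ij}$ and the passive $x_i$ have only diagonal entries. These are $-1$, $u_{ij}-u_{iR}$ and $1-m_{c_i}(u_i)$, all negative. The block of the active $x_i$ is triangular with diagonal entries $-1$. Hence the equilibrium is a hyperbolic sink.

*Step 3: reaching the sink at $\varepsilon=0$.* We choose the rates by induction. Suppose the variables of the nodes before $i$ converge to their equilibrium values. Then $p(t)=\sum_{l<i}M_{il}g_l(t)$ satisfies $t\dot p\to v_i$. So there are $t_0,\delta>0$ such that, for every $j\notin R_i\cup\{c_i\}$,

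$$p_R(t_0)-p_j(t_0)\ge1,\qquad\dot p_R-\dot p_j\ge\delta/t\quad(t\ge t_0).$$

Choose $\eta_i<1/t_0$. The non-complementary coordinates of $f_{c_i}$ lie in $[0,1]$, so $g_{iR}(t_0)>g_{ij}(t_0)$. These coordinates are also ordered in the same way as the logits. Therefore $g_{iR}-g_{ij}$ stays positive and grows at rate at least $\delta/t$, which gives $\zeta_{ij}\to0$. By Eq. (12),

$$(\log x_i)'=1-(v_{iR}-v_{ic})+o(1)-\Big(1+\frac1{S_i}\Big)\frac{x_i}{S_i+\theta x_i/\eta_i}.$$

At a passive node, the right side is eventually below a negative constant, so $x_i\to0$. At an active node, $v_{iR}=v_{ic}$. The subtracted term is increasing in $x_i$ and converges locally uniformly to $x_i/x_i^*$, where $x_i^*=r_i^2/(r_i+1)$. Outside any neighborhood of $x_i^*$, the variable $\log x_i$ thus eventually moves toward $\log x_i^*$ at a speed bounded away from zero. Hence $x_i\to x_i^*$, completing the induction.

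*Step 4: small positive $\varepsilon$.* A hyperbolic sink persists under small smooth perturbations, depends continuously on the parameter, and continues to attract a fixed neighborhood. The trajectory for $\varepsilon=0$ enters this neighborhood in finite time. By continuous dependence, so does the trajectory for small $\varepsilon$. Therefore $t\dot g_i$, and with it $g_i/\log t$, converges to a vector that tends to $u_i$ as $\varepsilon\to0$.

For COVR, Lemma 1 and Step 1 show that the limits $\hat u_i^\varepsilon$ satisfy

$$\hat u_i^\varepsilon=C_{c_i}\Big(\sum_{l<i}M_{il}\hat u_l^\varepsilon+O\big(\varepsilon\max_k\|\hat u_k^\varepsilon\|\big)\Big).$$

Since $C_c$ is 1-Lipschitz, induction gives $\|\hat u_i^\varepsilon-\hat u_i\|=O(\varepsilon\max_k\|\hat u_k^\varepsilon\|)$. So these vectors are bounded, and $\hat u_i^\varepsilon\to\hat u_i$. □

### B.5 PROOF OF THEOREM 1

*Proof.* By Lemmas 1 and 2, both margins divided by $\log t$ have finite positive limits, so $\rho_i$ exists in $(0,\infty)$.

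*Part (a).* By Lemma 1, the limit for COVR is 2. By Lemmas 2 and 4, the limit for SCL_NL lies in $[1,\Gamma_K(\lambda)]$, and in $[1,\Gamma_K^+(\lambda)]$ for attractive kernels. This gives the bounds. The value 2 is attained at $n=1$. It remains to show that the lower bounds are sharp, and we may assume $\lambda>0$.

Let $Y_{r,s}$ be the supremum of $\max\{\Delta_{r,s}(u),\Delta_{s,r}(u)\}$ over all slopes $u$ of cascades with costs below $\lambda$. It is finite by Lemmas 4 and 5. The first node shows that $Y_{r,1}\ge1$.

Fix disjoint nonempty sets $T,B$, such a slope $u$, and $\mu,\delta>0$ with $\mu+\delta<\lambda$. Choose either sign, and a permutation matrix $\Pi$ that places the largest entries of $\pm u$ on $T$ and the smallest on $B$. Consider

$$v=\pm\mu\,Q_T\Pi u+\delta\Big(\frac{\mathbf 1}K-\frac{\mathbf 1_{[K]\setminus T}}{K-|T|}\Big).$$

The bracket is an average of permutations of $u_1$ and is fixed by $Q_T$. So $v$ is available as the input of a new node, at cost below $\lambda$, through matrices whose columns are constant on $T$. Moreover, $\arg\max v=T$. By the choice of $u$, the sign and $\mu$, we can make $\Delta_{T,B}(v)$ exceed any number below $\lambda Y_{|T|,|B|}$.

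Take $|T|=r+1$, and append an active node with input $v$, a label $c\in T$, and $R=T\setminus\{c\}$. Its slope $u'$ satisfies $\Delta_{R,\{c\}}(u')=1$ and $\Delta_{T,B}(u')=\Delta_{T,B}(v)$. Apply Eq. (9) with $|B|=s$ and with $|B|=s-1$ to obtain

$$Y_{r,s}\ge\frac1{r+1}+\lambda Y_{r+1,s}\qquad(r+s<K),$$

$$Y_{r,s}\ge\frac1s+\Big(1-\frac1s\Big)\Big(\frac1{r+1}+\lambda Y_{r+1,s-1}\Big)\qquad(s\ge2).$$

As $Y$ is symmetric, $Y\ge\mathcal SY$. Eq. (8) gives $Y\ge D$.

If $\Gamma_K(\lambda)=1$, there is nothing left to prove. Otherwise, take singletons $T$ and $B=\{c\}$, and append a passive node with label $c$ and $R=T$. Its margin can be made arbitrarily close to $\lambda D_{1,1}=\Gamma_K(\lambda)$. Lemma 5 then gives ratios tending to $2/\Gamma_K(\lambda)$ under zero initialization.

For attractive kernels, use only nonnegative coefficients, the plus sign and singletons $B$. The suprema $Y_r^+$ of $\Delta_{r,1}$ satisfy $Y_r^+\ge1$ and, for $r<K-1$, $Y_r^+\ge\frac1{r+1}+\lambda Y_{r+1}^+$. Hence $Y_1^+\ge D_1^+$, and the same passive node finishes the proof.

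*Part (b).* Let $K\ge3$ and $1<\mu<\min\{\lambda,2\}$. Begin with a node of label 2 and $R=[K]\setminus\{2\}$. Append $q$ passive nodes with the same label and set, each linked to its predecessor by $\mu Q_R$. The last slopes are

$$u=\mu^q(\mathbf 1/K-e_2),\qquad\hat u=\mu^q(\mathbf 1-2e_2).$$

To obtain a large ratio, append a node with the same label and set, linked by $Q_{[K]}$. Its input is zero, so it is active with margin 1. Its COVR margin is at least $\mu^q(K-2)/K$, which is unbounded in $q$.

To obtain a small ratio, instead fix $q$ with $\mu^q>2$. Append $k$ nodes with label 3 and set $\{1\}$, each linked to its predecessor by $\frac\mu2(\Pi_{\rm id}-\Pi_{(12)})$. They are passive, and the last has slope $\frac12\mu^{q+k}(e_1-e_2)$ and margin $\frac12\mu^{q+k}$. For COVR, each of these nodes replaces the difference $d\ge0$ of the first two coordinates by

$$\max\{\mu d/2-1,0\}\le\max\{d-1,0\}.$$

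So for large $k$ the COVR slope is $\mathbf 1-2e_3$, and the ratio is $4\mu^{-q-k}$. Lemma 5 realizes both constructions from zero.

Finally, let $K=2$, and put $d_i=u_{i1}-u_{i2}$ for the SCL_NL limit. Lemma 2 gives $z_{i1}d_i=\max\{1,z_{i1}(Pd)_i\}$. The matrix with columns $d$ and $-d$ therefore solves Eq. (2), and $\rho_i=2$. □

### B.6 PROOF OF THEOREM 2

*Proof. Part (a).* Let $\lambda\le0.7$. For $r,s\ge2$, put

$$X_{1,1}=1.41,\qquad X_{r,1}=X_{1,s}=1.3,\qquad X_{r,s}=1.125.$$

Then, for $r,s\ge2$ and wherever these quantities are defined,

$$J_{1,1}\le1.41,\qquad J_{r,1}\le1.244,\qquad J_{1,s}\le1.288,\qquad J_{r,s}\le1.121.$$

So the first entry in Eq. (4) never exceeds $X_{p,q}$. The second equals 1 if $q=1$. If $q=2$, it is at most $1.205$ for $p=1$ and at most $1.122$ for $p\ge2$. If $q\ge3$, it is at most $X_{p,q-1}=X_{p,q}$. Thus $\mathcal SX\le X$, and Eq. (8) gives $\lambda D_{1,1}\le0.987$.

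For $K\ge3$, Eq. (4) gives $D_{2,1}=D_{1,2}\ge\frac34+\frac\lambda2D_{2,1}$, so $D_{2,1}\ge3/(4-2\lambda)$. Hence

$$\lambda D_{1,1}\ge\frac\lambda2+\lambda^2D_{2,1}\ge\frac{\lambda(1+\lambda)}{2-\lambda},$$

which exceeds 1 when $\lambda>\sqrt3-1$.

*Part (b).* Since $\gamma_k(1)=H_k$, we have $\Gamma_K^+(1)=H_{K-1}$. For the other constant, the case $K=2$ is immediate, so let $K\ge3$. Put $p=\lfloor(K-1)/2\rfloor$, $q=\lceil(K-1)/2\rceil$ and $H^*=H_p+H_q$.

Take $X_{r,s}=H^*+2-H_r-H_s$. Then $J_{r,s}=X_{r,s}$. The second entry in Eq. (4) at $(r,s)$ is at most $X_{r,s}$ exactly when $H_r+H_{s-1}\le H^*$. This holds because $r+s-1\le K-1$ and the harmonic numbers are increasing and concave. So $D_{1,1}\le X_{1,1}=H^*$.

For the reverse inequality, put $\kappa=\frac K{(p+1)(q+1)}=1-\frac{pq}{(p+1)(q+1)}$. The second entry in Eq. (4) gives

$$D_{p,q+1}\ge\kappa+\frac q{q+1}D_{p+1,q},\qquad D_{p+1,q}\ge\kappa+\frac p{p+1}D_{p,q+1}.$$

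Together these yield $D_{p,q+1}\ge2-\frac1{q+1}$. Repeated use of the first entry gives

$$D_{1,1}\ge(H_p-1)+(H_{q+1}-1)+D_{p,q+1}\ge H^*.$$

*Part (c).* We have $\gamma_{k+1}-\gamma_k=\lambda^k(\lambda-\frac k{k+1})$. For $\lambda\in[3/4,4/5]$, the largest of $\gamma_1,\dots,\gamma_{K-1}$ is therefore $\gamma_{\min\{K-1,4\}}$. It is at most $63/64$ at $\lambda=3/4$ and at least $26/25$ at $\lambda=4/5$. Every $\gamma_k$ is increasing in $\lambda$, so the claim follows. □

### B.7 PROOF OF PROPOSITION 1

*Proof.* We have $\alpha_{ij}\ge A_{ii}(1-\lambda(\Theta))>0$. Put $\xi_{ij}=z_{ij}g_{ij}-\log(\omega_{ij}t/\alpha_{ij})$ and $\Xi_{ij}=z_{ij}\xi_{ij}$. By Lemma 3, $tF$ is bounded and $z_{ij}g_{ij}\to\infty$. Hence $tF_{ij}=z_{ij}\alpha_{ij}e^{-\xi_{ij}}+o(1)$.

In the time $\tau=\log t$, we have $A\Xi'=tF-AZ$, so

$$\frac12\frac d{d\tau}\|\Xi\|_A^2=\sum_{i,j}\alpha_{ij}\xi_{ij}(e^{-\xi_{ij}}-1)+o(\|\Xi\|_A).$$

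For each $\delta>0$, there is $c_\delta>0$ such that the sum is at most $-c_\delta\|\Xi\|_A$ whenever $\|\Xi\|_A\ge\delta$. Therefore $\Xi\to0$, which gives both formulas. □

## C OTHER TRAINING DYNAMICS

Lemmas 1, 2 and 4 use the dynamics only through Lemma 3. Hence the existence of $\rho_i$ and the bounds of Theorem 1(a) also hold in the following settings.

**Gradient descent** Let $G_{k+1}=G_k+\eta\Theta F(G_k)$ with $0<\eta\le1/\|\Theta\|$. Both objectives have Hessians of norm at most 1, so each step lowers $L$ by at least $\frac\eta2\langle F,\Theta F\rangle$. By Eq. (6), $L\to0$. Interpolate the iterates linearly, with $t=k\eta$. During one step, $G$ moves by $O(L)$, which multiplies $L$ and each coefficient in Eq. (5) by $1+O(L)$. Thus $\dot G=\Theta F+O(L^2)$, and Lemma 3 applies.

**Converging kernels** Let $\dot G=\Theta(t)F$ with $\Theta(t)$ continuous. Suppose $\Theta(t)/\kappa(t)$ converges to a positive definite $\Theta$, where $\kappa$ is positive and continuous with $\log\kappa(t)=o(\log t)$. In the time $\tilde t=\int_0^t\kappa$, the equation becomes $dG/d\tilde t=(\Theta+o(1))F$. Eq. (6) again gives $L\to0$, so Lemma 3 applies. Since $\log\tilde t/\log t\to1$, the conclusions hold in the original time.
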